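# HOW MUCH GAUSSIAN NOISE CAN JOINT DIAGONALIZATION TOLERATE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

First-order sensitivity analysis of matrix joint diagonalization describes vanishing noise. We show that, for Gaussian noise of known level, the first-order mean square error, capped at one in each row of the diagonalizer, is the minimax error at every noise level, up to constant factors. No separation of the diagonal factors is assumed, and both the orthogonal and the non-orthogonal problems are covered. The constants depend on the number of matrices and on a conditioning bound, but not on the matrix size. A blind estimator attains the bound. For i.i.d. sources with a bounded density, non-orthogonality costs exactly one matrix: three matrices in the orthogonal case, and four in the non-orthogonal case, are necessary and sufficient for the mean error per row to vanish whenever the spectral norm of the noise does.

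***Index Terms***— Joint Diagonalization, Minimax Estimation, Modulus of Uniqueness, Random Matrices, Tensor Decomposition

## 1. INTRODUCTION

Many methods of source separation and tensor decomposition estimate the rows of $A^{-1}$, up to order and scale, from symmetric $n\times n$ matrices

$$C_i=A\Lambda_iA^T+tN_i,\qquad 1\le i\le N, \tag{1}$$

where the $\Lambda_i$ are unknown diagonal matrices and the $N_i$ are noise. This is Orthogonal Joint Diagonalization (OJD) if $A$ is known to be orthogonal, and Non-Orthogonal Joint Diagonalization (NOJD) otherwise.

Cardoso [2] for OJD, and Afsari [1, 3] for NOJD, expanded the joint diagonalizer as $(I+t\Delta)A^{-1}+o(t)$. Afsari tied $\Delta$ to the modulus of uniqueness and observed that a few large matrices can form a very sensitive problem. The expansion, however, holds only for an unspecified range of small $t$. We ask whether $\Delta$ still measures the difficulty when the noise is large enough to swamp the gaps between sources. We prove that it does, once each row is capped at the trivial error.

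Later guarantees include first-order bounds for randomized methods [4, 5] and deterministic bounds for small perturbations [6]. A bound for worst-case noise cannot reach our regime, because a perturbation whose spectral norm is of the order of a gap can close that gap. The closest probabilistic work concerns the Rosenzweig–Porter model, which is OJD with one matrix [7, 8]. For two matrices, $C_1+\sqrt{-1}\,C_2$ resembles its non-Hermitian version, for which the power $n^{-1/2}$ and a logarithmic correction appear in [9, 10]. Our results concern optimal estimation for any number of matrices, arbitrary diagonal factors and non-orthogonal $A$.

Section 2 sets up the two problems. Section 3 gives the results and the estimator. Sections 4 and 5 prove the upper and lower bounds.

## 2. ORTHOGONAL AND NON-ORTHOGONAL JD IN NOISE

Let $n\ge2$ and $t>0$. The entries of the $N_i$ on and above the diagonal are independent centered Gaussians, with variance $1$ off the diagonal and $2$ on it. Write $\lambda_k=([\Lambda_i]_{kk})_{i\le N}\in\mathbb R^N$, and call this the $k$th source. Let $a_k$ be the columns of $A$ and $b_k$ the rows of $A^{-1}$. We assume $A\in\mathcal A$ and $\lambda_k\in Z$, as follows.

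| | $\mathcal A$ | $Z\subset\mathbb R^N$ | distance $\delta(z,z')$ | dimension $d$ |
|---|---|---|---|---|
| OJD | $\mathrm O(n)$ | unit ball | $\lvert z-z'\rvert$ | $N$ |
| NOJD, $N\ge2$ | $\lVert A\rVert,\lVert A^{-1}\rVert\le\kappa$ | unit sphere | $\sin\angle(z,z')$ | $N-1$ |

Here $\|\cdot\|$ is the spectral norm and $\kappa\ge2$; for OJD put $\kappa=2$. In NOJD the condition $|\lambda_k|=1$ fixes the scale ambiguity, so $\kappa$ refers to $A$ after this normalization. Recall that $\sin\angle$ is a metric on lines. The positive constants $c,K$ depend only on $N,\kappa$ and may change from line to line.

An estimate is an $n\times n$ matrix $B$ with nonzero rows. If $p_j$ are the rows of $BA$, its loss is

$$\ell(B,A)=\min_{\pi}\sum_{k=1}^n\sin^2\angle(p_{\pi(k)},e_k),$$

where $\pi$ ranges over permutations. Splitting a vector $v$ along $b_k$ and its orthogonal complement gives

$$\sin\angle(A^Tv,e_k)\le\kappa^2\sin\angle(v,b_k). \tag{2}$$

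In particular, $\sin\angle(b_l,b_k)\ge\kappa^{-2}$ for $l\ne k$.

**Definition 1** *With $\delta_{kl}=\delta(\lambda_k,\lambda_l)$ and $1/0=\infty$, the row sensitivities and the difficulty are*

$$\eta_k=t^2\sum_{l\ne k}\delta_{kl}^{-2},\qquad \mathcal D=\sum_{k=1}^n\min(1,\eta_k).$$

For NOJD, $\delta_{kl}^2=1-\rho_{kl}^2$, where $\rho_{kl}=\langle\lambda_k,\lambda_l\rangle$. The modulus of uniqueness of [1] is $\max_{k\ne l}|\rho_{kl}|$. Theorems 3 and 4 of [1] give, for OJD and NOJD respectively,

$$\mathbb E\Delta_{kl}^2=\frac1{\delta_{kl}^2},\qquad \mathbb E\Delta_{kl}^2=\frac{|b_k|^2|b_l|^2+\langle b_k,b_l\rangle^2}{\delta_{kl}^2}.$$

Thus $\eta_k$ is, up to constants, the mean square norm of row $k$ of $t\Delta$. Our proofs do not use these formulas.

## 3. MINIMAX RESULTS

**Theorem 1** *In either problem there is a randomized estimator $B$, using only the $C_i$, $t$ and $\kappa$, such that*

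$$\mathbb E\,\ell(B,A)\le K\mathcal D$$

*for all $n\ge2$, $t>0$, $A\in\mathcal A$ and $\lambda_1,\dots,\lambda_n\in Z$. It uses at most $K(1+1/t)^d$ singular value decompositions of size $2^Nn$.*

**Theorem 2** *In either problem, for all $n\ge2$, $t>0$ and $\lambda_1,\dots,\lambda_n\in Z$, every estimator $B$, even one that knows the $\Lambda_i$, satisfies*

$$\sup_{A\in\mathcal A}\mathbb E\,\ell(B,A)\ge c\,\mathcal D.$$

So $\mathcal D$ is the order of the minimax error for each individual set of sources, and not knowing the sources costs only a constant factor. Some sources may even coincide, so that the modulus of uniqueness is $1$, while $\mathcal D$ remains much smaller than $n$.

### 3.1. The Estimator

Let $q=2^N$ and $\Gamma_i=\sigma_3^{\otimes(i-1)}\otimes\sigma_1\otimes I_2^{\otimes(N-i)}$, where $\sigma_1,\sigma_3$ are the real Pauli matrices. For $x\in\mathbb R^N$, the real symmetric matrix $\Gamma(x)=\sum_i x_i\Gamma_i$ satisfies $\Gamma(x)^2=|x|^2I_q$.

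Draw an independent copy $N_i'$ of the noise and set $\tilde C_i=C_i+\sqrt{-1}\,tN_i'$. For $z\in Z$ define

$$L(z)=\begin{cases}\sum_i(\tilde C_i-z_iI)\otimes\Gamma_i&\text{(OJD)},\\[2pt] \sum_i\tilde C_i\otimes\Gamma(e_i-z_iz)&\text{(NOJD)}.\end{cases}$$

Singular values $s_1\le s_2\le\cdots$ are always listed in increasing order. The constant $\epsilon=\epsilon(N,\kappa)>0$ is chosen in Section 4.

1. Take a maximal $t$-separated grid in $(Z,\delta)$. *Accept* a grid point $z$ if the singular values of $L(z)$ satisfy
$$(t^2+s_1^2)\sum_{p>q}s_p^{-2}\le\epsilon^2. \tag{3}$$
2. For each accepted $z$, arrange a unit right singular vector for $s_1$ as an $n\times q$ matrix. Let $v(z)$ be the longest of the real and imaginary parts of its columns.
3. Scan the accepted points in order of increasing $s_1$. Keep $v(z)$ if the sine of its angle with every vector already kept exceeds $1/(4\kappa^2)$.
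4. Output the first $n$ kept vectors as rows, padding with arbitrary nonzero rows if necessary.

For fixed $N$ the work is polynomial in $n$ and $1/t$.

The matrix $L(z)$ adapts the Clifford localizer of [11]. Adding imaginary noise to cancel bias is a device from measurement-error models [12]. Here the first makes the problem square, so that distant sources can be removed by Schur complements. The second gives these Schur complements mean zero.

### 3.2. How Many Matrices Are Needed

**Corollary 1** *Let the $\lambda_k$ be i.i.d. with a bounded density on $Z$, and let $t\le1/2$. The minimax loss per row, averaged over the sources, is of order $\min(1,n\psi_d(t))$, where*

$$\psi_1(t)=t,\qquad\psi_2(t)=t^2\log(1/t),\qquad\psi_d(t)=t^2\quad(d\ge3).$$

*The constants here also depend on the density.*

*Proof.* Put $u_l=\min(1,t^2/\delta_{kl}^2)$, so that $\min(1,\eta_k)=\min(1,\sum_{l\ne k}u_l)$. Given $\lambda_k$, the $u_l$ are independent with mean

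$$\bar u=\int_t^\infty 2t^2r^{-3}\,\mathbb P(\delta_{kl}\le r\mid\lambda_k)\,dr.$$

By Jensen's inequality and the bound $\min(1,\sum u_l)\ge1-\prod(1-u_l)$, the conditional mean of $\min(1,\eta_k)$ is of order $\min(1,n\bar u)$. The probability in the integral is at most $K\min(1,r^d)$. By Lebesgue's differentiation theorem, it is at least $c\min(1,r^d)$ for all $r$, on a set of $\lambda_k$ of probability at least $1/2$. Integrate and apply Theorems 1 and 2. ∎

**Table 1.** In the setting of Corollary 1, the mean error per row tends to zero as $n\to\infty$ if and only if $t$ is of smaller order than the entry.

| | $N=1$ | $N=2$ | $N=3$ | fixed $N\ge4$ |
|---|---|---|---|---|
| OJD | $n^{-1}$ | $(n\log n)^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| NOJD | – | $n^{-1}$ | $(n\log n)^{-1/2}$ | $n^{-1/2}$ |

NOJD with $N+1$ matrices therefore has the same error rate as OJD with $N$. This quantifies the view in [1] that NOJD is the harder problem. Note also that $\|tN_i\|$ is of order $t\sqrt n$, while a typical source is at distance of order $n^{-1/d}$ from its nearest neighbor. For $d\ge3$, recovery thus survives noise that exceeds the typical gap by a power of $n$.

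## 4. PROOF OF THE UPPER BOUND

We study $L(z)$ by eliminating sources from far to near, in the spirit of multiscale analysis for random operators. Constants do not depend on $\epsilon$ until it is fixed in Section 4.3.

### 4.1. One Elimination Step

Fix $z\in Z$. Relabel the sources so that $\delta_l=\delta(z,\lambda_l)$ is nondecreasing, and let $k(z)$ be the original label of the first. The noise is orthogonally invariant. By a QL factorization we may therefore assume that $A$ is lower triangular, so that $b_1$ is parallel to $e_1$. In both problems,

$$L=L(z)=\sum_l a_la_l^T\otimes\Gamma(\mu_l)+t\sum_i(N_i+\sqrt{-1}\,N_i')\otimes Q_i.$$

Here $|\mu_l|=\delta_l$, and the $Q_i$ are real symmetric with $\|Q_i\|\le1$. Thus $L^T=L$; transposes never involve conjugation.

Delete the terms $l\le m$ from the first sum, and split the result after $qm$ coordinates:

$$L_m=\begin{bmatrix}X_m&Y_m^T\\Y_m&H_m\end{bmatrix}.$$

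Then $H_0=L$, and $\|L-L_m\|\le\kappa^2\delta_m$ for $m\ge1$. By triangularity, $X_m$ and $Y_m$ consist of noise alone and are independent of $H_m$. When $H_m$ is invertible, put

$$G_m=H_m^{-1},\qquad V_m=G_mY_m,\qquad S_m=X_m-Y_m^TG_mY_m.$$

The empty matrices $G_n,V_n$ have norm zero.

**Lemma 1** *There is $\theta=\theta(\kappa)\ge2$ such that, if $0\le p<m\le n$, $H_m$ is invertible and $\|V_m\|\le1/(4\kappa^2)$, then:*

*(a) $s_{qm}(L)\le\|S_m\|+\kappa^2\delta_m$;*

*(b) at most $2qm$ singular values of $H_p$ are smaller than $1/\|G_m\|$;*

*(c) if $\delta_{p+1}>0$, then $(\|G_m\|+\delta_{p+1}^{-1})(s_1(H_p)+\|S_m\|)\ge4/\theta$.*

*Proof.* Part (a) follows from $L_m(w,-V_mw)=(S_mw,0)$ and the min-max principle.

For the rest, split $H_p$ after $q(m-p)$ coordinates:

$$H_p=\begin{bmatrix}X&Y^T\\Y&H_m\end{bmatrix}+\begin{bmatrix}R_1\\R_2\end{bmatrix}D\begin{bmatrix}R_1\\R_2\end{bmatrix}^T,\qquad D=\bigoplus_{p<l\le m}\Gamma(\mu_l).$$

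Here $R_1,R_2$ are blocks of the triangular matrix $A\otimes I_q$, and $R_1$ is a diagonal block. So $\|R_1^{-1}\|,\|R_2\|\le\kappa$.

The vectors $x=(0,x'')$ with $R_2^Tx''=0$ form a subspace of codimension at most $2qm$. On it $|H_px|\ge|H_mx''|$, which proves (b).

For (c), note that $V=G_mY$ and $S=X-Y^TG_mY$ are submatrices of $V_m$ and $S_m$. The matrix $R=R_1-V^TR_2$ satisfies $\|R^{-1}\|\le2\kappa$. Choose a unit vector $x=(x',x'')$ such that $y=H_px$ has norm $s_1(H_p)$, and put $u=D(R_1^Tx'+R_2^Tx'')$. The second block row, the first block row and the definition of $u$ give, in turn,

$$\begin{aligned}x''&=G_m(y''-R_2u)-Vx',\\ Ru&=y'-V^Ty''-Sx',\\ R^Tx'&=D^{-1}u-R_2^TG_m(y''-R_2u).\end{aligned}$$

With $h=|y|+\|S_m\|$, the second equation gives $|u|\le4\kappa h$. The other two then bound $|x'|$ and $|x''|$ by $(\|G_m\|+\delta_{p+1}^{-1})h$ times a constant depending on $\kappa$. Since $|x|=1$, this proves (c). ∎

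**Lemma 2** *Let $\tau\ge m\ge1$. Condition on an invertible $H_m$, and put $g=t(\|G_m\|_F+\sqrt\tau\,\|G_m\|)$. With probability at least $1-Ke^{-\tau}$,*

$$\|V_m\|\le Kg,\qquad\|S_m\|\le Kt\sqrt\tau\,(1+g).$$

*Proof.* For unit $w\in\mathbb C^{qm}$, write $Y_mw=tT_w\zeta$. Here $\zeta$ lists the real standard Gaussians occurring in $Y_m$, and $\|T_w\|\le2\sqrt N$. Hence $|V_mw|$ has mean at most $Kt\|G_m\|_F$ and is $Kt\|G_m\|$-Lipschitz in $\zeta$, so Gaussian concentration applies to it.

For a second unit vector $w'$, the variable $w'^TX_mw$ is a centered Gaussian of variance at most $Kt^2$. The quadratic form

$$w'^TY_m^TG_mY_mw=t^2\zeta^T(T_{w'}^TG_mT_w)\zeta$$

has mean zero. Indeed, replacing $Y_m$ by $\sqrt{-1}\,Y_m$ preserves its law and reverses the sign of the form. We bound it by the Hanson–Wright inequality [13]: for a fixed complex matrix $M$,

$$|\zeta^TM\zeta-\mathbb E\,\zeta^TM\zeta|\le K(\sqrt u\,\|M\|_F+u\|M\|)$$

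with probability at least $1-4e^{-u}$.

Apply the three tail bounds with $u$ a sufficiently large constant multiple of $\tau$. A union bound over $w,w'$ in a $1/4$-net of the unit sphere, with at most $9^{2qm}$ points, finishes the proof. ∎

### 4.2. All Scales

For $r>0$ define

$$\phi(r)=t^2\sum_{l\ge2}\max(\delta_l,r)^{-2},\qquad m(r)=1+\#\{l\ge2:\delta_l<r\}.$$

**Lemma 3** *Let $\epsilon$ be sufficiently small in terms of $N,\kappa$. Suppose $r\ge\delta_2$ and $\phi(r)\le\epsilon$, and put $m=m(r)$. With probability at least $1-Ke^{-\epsilon r^2/t^2}$,*

$$\|G_m\|\le\frac\theta r,\qquad t^2\|G_m\|_F^2\le K\phi(r),\qquad\|V_m\|+\frac{\|S_m\|}r\le K\sqrt\epsilon, \tag{4}$$

$$s_{ql}(L)\le K\max(\delta_l,r)\quad\text{for all }l. \tag{5}$$

*Proof.* For $j\ge0$ set $r_j=\theta^jr$, $m_j=m(r_j)$ and $\tau_j=2\epsilon r_j^2/t^2$. Since $r_j\ge\delta_2$, we have $m_j\le2\,\#\{l\ge2:\delta_l\le r_j\}$. This gives $m_j\le\tau_j$. Summing a geometric series for each $l$, it also gives

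$$t^2\sum_{j\ge0}m_jr_j^{-2}\le4\phi(r). \tag{6}$$

We prove by downward induction on $j$ that

$$\|G_{m_j}\|\le\theta/r_j,\qquad t^2\|G_{m_j}\|_F^2\le8q\theta^4\phi(r), \tag{7}$$

$$\|V_{m_j}\|+\|S_{m_j}\|/r_j\le K\sqrt\epsilon. \tag{8}$$

Statement (7) depends only on $H_{m_j}$. By Lemma 2 with $\tau=\tau_j$, the event that (7) holds and (8) fails has probability at most $Ke^{-\tau_j}$, with constants independent of $j$. Exclude all these events. Their total probability is at most $Ke^{-\tau_0}$, since $\tau_0\ge1$.

For large $j$ we have $m_j=n$, and (7) is trivial. Suppose (7) and (8) hold for all indices above $j$. If $m_j=m_{j+1}$, then (7) is inherited. Otherwise apply Lemma 1(c) with $p=m_j$ and $m=m_{j+1}$. Both $\|G_m\|$ and $\delta_{p+1}^{-1}$ are at most $1/r_j$, so

$$s_1(H_{m_j})\ge2r_j/\theta-K\sqrt\epsilon\,\theta r_j\ge r_j/\theta.$$

By Lemma 1(b), for each $i>j$ at most $2qm_i$ singular values of $H_{m_j}$ lie below $r_i/\theta$. Therefore

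$$\|G_{m_j}\|_F^2\le\sum_{i>j}2qm_i(\theta/r_{i-1})^2,$$

and (6) gives (7). This completes the induction, and $j=0$ gives (4).

For (5), take the least $j$ with $r_j>\delta_l$. Then $m_j\ge l$ and $\delta_{m_j}\le r_j\le\theta\max(\delta_l,r)$, so Lemma 1(a) and (8) give the bound. ∎

### 4.3. The Acceptance Test

Let $\eta(z)=t^2\sum_{l\ge2}\delta_l^{-2}$. The distance from the nearest source to source $l$ is at most $2\delta_l$, so

$$t^2/\delta_2^2\le\eta(z)\le4\eta_{k(z)}. \tag{9}$$

If $\eta(z)\le\epsilon$, choose $r=\delta_2$; then $m(r)=1$ and $\phi(r)=\eta(z)$. Otherwise, by continuity, choose $r>\delta_2$ with $\phi(r)=\epsilon$. Call $z$ *regular* if (4) and (5) hold for this $r$, and *exceptional* if not. For either choice of $r$,

$$\mathbb P(z\text{ is exceptional})\le Ke^{-\epsilon\delta_2^2/t^2}. \tag{10}$$

Suppose $z$ is regular and accepted, and write $s_1=s_1(L)$. By (5), the left side of (3) is at least $c\phi(r)$. For $\epsilon<c$ this rules out $\phi(r)=\epsilon$, so $r=\delta_2$ and $m(r)=1$. Now (3) and (5) give $s_1\le K\epsilon\delta_2$, while Lemma 1(c) with $p=0$, $m=1$ gives

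$$\delta_1\le K_1(s_1+\|S_1\|) \tag{11}$$

for a fixed constant $K_1$.

Let $x=(x',x'')$ be the chosen singular vector, with $x'\in\mathbb C^q$. Since $|L_1x|\le s_1+\kappa^2\delta_1$, the second block row gives

$$|x''|\le\|V_1\|+\|G_1\|(s_1+\kappa^2\delta_1).$$

We have $|v(z)|\ge(2q)^{-1/2}$, and the part of $v(z)$ orthogonal to $e_1$ has norm at most $|x''|$. Consequently

$$\sin\angle(v(z),b_{k(z)})\le K\Big(\|V_1\|+\frac{s_1+\|S_1\|}{\delta_2}\Big)\le K\sqrt\epsilon. \tag{12}$$

Fix $\epsilon$ small enough for all the preceding steps, for the last bound to be at most $1/(10\kappa^2)$, and for $2\kappa^2\theta\sqrt\epsilon\le1$.

For any $z$, define

$$\xi_z=\|V_1\|/\sqrt{\eta(z)}+\|S_1\|/t$$

if $z$ is regular and $\eta(z)\le\epsilon$, and $\xi_z=0$ otherwise. Apply Lemma 2 with $m=1$ on the event that $H_1$ satisfies the first two bounds of (4). There $g\le K\sqrt{\tau\eta(z)}$ for every $\tau\ge1$, and we obtain

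$$\mathbb P(\xi_z>u)\le Ke^{-cu}\qquad(u\ge0). \tag{13}$$

### 4.4. Proof of Theorem 1

We return to the original labels of the sources, writing $\delta_1(z),\delta_2(z)$ for the two smallest distances from $z$. By a volume count, a ball of radius $ut$ contains at most $K(1+u)^d$ grid points. This gives the stated number of decompositions.

*Exceptional points.* Let $\nu$ be the number of exceptional grid points. If $k(z)=k$, then (9) gives

$$\frac{\delta_2(z)^2}{t^2}\ge\frac{\delta_1(z)^2}{2t^2}+\frac1{8\eta_k}.$$

Summing (10) over the grid yields

$$\mathbb E\nu\le K\sum_ke^{-\epsilon/(8\eta_k)}\le K\mathcal D. \tag{14}$$

*Detection.* Choose a grid point $z_k$ within $t$ of $\lambda_k$. Call $k$ *detected* if $\eta_k\le\epsilon/4$ and $z_k$ is regular and accepted.

Suppose $\eta_k\le\epsilon/4$. Then $\delta_{kl}>2t$ for all $l\neq k$, so $k(z_k)=k$ and $\eta(z_k)\le\epsilon$. If $z_k$ is regular, Lemma 1(a) gives

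$$s_1(L(z_k))\le t(\xi_{z_k}+\kappa^2). \tag{15}$$

At this point we also have $s_1(H_1)\ge\delta_2/\theta\ge2\kappa^2t$. The min-max principle then gives

$$s_{q+p}(L)\ge s_p(H_1)-\kappa^2t\ge s_p(H_1)/2.$$

By (4) and (9), the left side of (3) is at most $K(1+\xi_{z_k}^2)\eta_k$. Markov's inequality, together with (9), (10) and (13), shows that

$$\mathbb P(k\text{ is not detected})\le K\min(1,\eta_k). \tag{16}$$

When $\eta_k>\epsilon/4$, this bound is trivial.

*Accuracy.* Put

$$\Xi_k=1+\max_{z:\,k(z)=k}\Big(\xi_z-\frac{\delta_1(z)}{2K_1t}\Big)_+,$$

where $z$ runs over the grid and an empty maximum is zero. By (13) and the volume count, $\mathbb E\,\Xi_k^2\le K$.

Let $k$ be detected. Let $z$ be regular and accepted, with $k(z)=k$ and $s_1(L(z))\le s_1(L(z_k))$. By (15), $s_1(L(z))\le Kt\Xi_k$. Then (11) gives $\delta_1(z)\le Kt\Xi_k+\delta_1(z)/2$, and hence $\xi_z\le K\Xi_k$. From (9) and (12),

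$$\sin^2\angle(v(z),b_k)\le K\Xi_k^2\eta_k. \tag{17}$$

*Selection.* By (12), vectors from regular accepted points with the same $k(z)$ are within $1/(5\kappa^2)$ of each other in the sine metric. Those with different $k(z)$ are at least $4/(5\kappa^2)$ apart. So Step 3 keeps at most $n+\nu$ vectors, and Step 4 discards at most $\nu$ of them.

For a detected $k$, the vector $v(z_k)$ is either kept or blocked by an earlier kept vector. Unless the blocking vector comes from an exceptional point, a vector satisfying (17) for this $k$ is kept. Each exceptional vector can block $v(z_k)$ for at most one detected $k$. Using (2),

$$\ell(B,A)\le\#\{k\text{ not detected}\}+2\nu+K\sum_{k:\,\eta_k\le\epsilon/4}\Xi_k^2\eta_k.$$

Take expectations and apply (14) and (16). ∎

## 5. PROOF OF THE LOWER BOUND

We use a variant of Assouad's method [14], in which symmetries of a prior replace the flips of a hypercube.

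**Lemma 4** *Let $A$ be random in $\mathcal A$, and let $0\le\vartheta_{kl}\le1/100$ be given for $k\ne l$. Suppose that, whenever $\vartheta_{kl}>0$, there is a matrix $T=T(A)$, equal to the identity outside its $\{k,l\}\times\{k,l\}$ block, such that $A'=AT$ has the law of $A$ and*

$$\|T-I\|\le2\vartheta_{kl},\quad|T_{kl}|\ge\frac{\vartheta_{kl}}2,\quad\sum_i\|A'\Lambda_iA'^T-A\Lambda_iA^T\|_F^2\le\frac{t^2}2.$$

*Then every estimator satisfies $\mathbb E\,\ell(B,A)\ge c\sum_k\min(1,\sum_{l\ne k}\vartheta_{kl}^2)$.*

*Proof.* Normalize the rows of $BA$ and measure distances by $\sin\angle$. Let $p$ be the row nearest to $e_k$, with ties broken by index, and put $f_{kl}(B,A)=p_l^2$. Then $\sum_{k\ne l}f_{kl}\le\ell$.

Call $k$ *clean* if one row is within $1/10$ of $e_k$ and all others are at distance at least $1/2$ from it. Under an optimal permutation, at most $100\ell$ rows miss their targets by more than $1/10$. An unclean $k$ either is the target of such a row or has such a row at distance less than $1/2$ from $e_k$. No row is that close to two axes. So at most $200\ell$ indices are unclean.

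Let $\vartheta_{kl}>0$. Multiplication by $T$ moves each line by at most $1/50$. If $k$ is clean, the same row is therefore nearest to $e_k$ in $BA'$. Since $(pT)_l=p_kT_{kl}+p_lT_{ll}$ and $|p_k|\ge0.99$, at least one of $f_{kl}(B,A)$ and $f_{kl}(B,A')$ is at least $c\vartheta_{kl}^2$.

Put $\alpha=\mathbb P(f_{kl}(B,A)\ge c\vartheta_{kl}^2)$. Each $N_i$ has density proportional to $e^{-\|N_i\|_F^2/4}$. The data laws under $A$ and $A'$ thus have Kullback–Leibler divergence at most $1/8$, and total variation distance at most $1/4$ by Pinsker's inequality. Because $A'$ has the law of $A$,

$$\mathbb P(k\text{ is clean})\le\alpha+(\alpha+1/4).$$

Hence either $k$ is unclean with probability at least $1/2$, or $\mathbb Ef_{kl}\ge c\vartheta_{kl}^2$ for every $l\ne k$. Sum over $k$. ∎

Write

$$u^\pm_{kl}=\min\Big(1,\frac{t^2}{|\lambda_k\mp\lambda_l|^2}\Big),\qquad\mathcal D^\pm=\sum_k\min\Big(1,\sum_{l\ne k}u^\pm_{kl}\Big).$$

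### 5.1. Theorem 2 for OJD

Let $A$ be Haar distributed on $\mathrm O(n)$. Let $T$ rotate the $(k,l)$ plane by $\vartheta_{kl}=(u_{kl}^+)^{1/2}/100$. The sum of squares in Lemma 4 equals $2\sin^2\vartheta_{kl}\,|\lambda_k-\lambda_l|^2$, so the lemma applies and gives

$$\sup_{A\in\mathcal A}\mathbb E\,\ell\ge c\,\mathcal D^+. \tag{18}$$

This holds in both problems. For OJD, $\mathcal D^+=\mathcal D$. ∎

### 5.2. Theorem 2 for NOJD

Here $\delta_{kl}^2\ge1-|\rho_{kl}|=\frac12\min_\pm|\lambda_k\mp\lambda_l|^2$, so $\mathcal D\le2\mathcal D^++2\mathcal D^-$. It remains to account for $\mathcal D^-$.

Let $\mathcal M$ be a set of disjoint pairs of indices. Independently on each pair, let $A$ be, with equal probability, the identity or

$$\begin{bmatrix}\cosh\vartheta_{kl}&\sinh\vartheta_{kl}\\\sinh\vartheta_{kl}&\cosh\vartheta_{kl}\end{bmatrix},\qquad\vartheta_{kl}=(u^-_{kl})^{1/2}/100.$$

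Let $A$ be the identity on the other coordinates, and set $\vartheta_{kl}=0$ off $\mathcal M$. Then $A\in\mathcal A$, since $\kappa\ge2$. Let $T$ switch the choice on one pair. The sum of squares is now $2\sinh^2\vartheta_{kl}\cosh(2\vartheta_{kl})\,|\lambda_k+\lambda_l|^2$, and Lemma 4 gives

$$\sup_{A\in\mathcal A}\mathbb E\,\ell\ge c\sum_{\{k,l\}\in\mathcal M}u^-_{kl}. \tag{19}$$

To choose $\mathcal M$, let $U=\{k:\sum_{l\ne k}u^+_{kl}<1\}$. Scan the pairs in $U$ by increasing $|\lambda_k+\lambda_l|$, and add a pair to $\mathcal M$ whenever both its ends are free.

A rejected pair has an end, say $k$, already matched to some $k'\ne l$. By the triangle inequality $|\lambda_{k'}-\lambda_l|\le2|\lambda_k+\lambda_l|$, so $u^-_{kl}\le4u^+_{k'l}$. The ordered pair $(k',l)$ determines the rejected pair.

Next, every $l\notin U$ satisfies $\sum_{k\in U}u^-_{kl}\le5$. To see this when $U$ is nonempty, let $k^*\in U$ minimize $|\lambda_{k^*}+\lambda_l|$. For the other $k\in U$, the same inequality gives $u^-_{kl}\le4u^+_{k^*k}$, and these bounds sum to less than $4$.

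Counting separately the rows outside $U$, the pairs leaving $U$ and the pairs inside $U$, we get

$$\mathcal D^-\le6(n-|U|)+8\sum_{k\in U}\sum_{l\ne k}u^+_{kl}+2\sum_{\mathcal M}u^-_{kl}\le8\mathcal D^++2\sum_{\mathcal M}u^-_{kl}.$$

Together with (18) and (19), this proves the theorem. ∎

## 6. CONCLUSIONS

For a fixed number of matrices, bounded conditioning and Gaussian noise of known level, the capped first-order sensitivities determine the order of the minimax error of joint diagonalization. The modulus of uniqueness records only the worst pair of sources, whereas the difficulty at finite noise depends on all the numbers $1-\rho_{kl}^2$, grouped by rows. For i.i.d. sources with a bounded density, the error rate improves up to three matrices for OJD and four for NOJD. Any fixed number of further matrices affects only the constants.

We have not determined how the constants depend on $N$ and $\kappa$. We also leave open whether the usual diagonalizers, defined by the off-diagonal cost or by the stationary equation of [1], attain the same bound.
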